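# An approximation scheme for GMESP with spatial covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized maximum-entropy sampling problem (GMESP) asks for the order-$s$ principal submatrix of a covariance matrix whose $t$ greatest eigenvalues have the greatest geometric mean. For general matrices, it has no polynomial-time approximation scheme unless P = NP. We give a deterministic scheme, for all $s$ and $t$, when the matrix comes from a fixed Matérn covariance function of rational smoothness in a fixed dimension. The sites and the variances are arbitrary, a nugget is allowed but not required, and nothing is assumed about the condition number. The result appears to be new even for ordinary maximum-entropy sampling ($t=s$) in the plane. It follows from a general theorem on matrices $C$ that are close to an average of given matrices $C_h\preceq C$ of bounded rank-width. We solve GMESP approximately on each $C_h$ by dynamic programming, and then we repair the few principal components that the passage to $C_h$ destroys. On the spatial instances, the spectral and augmented factorization bounds can have an unbounded gap per eigenvalue. The degree of our running time depends on the accuracy, and we show that a fully polynomial scheme would imply P = NP.

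## 1 Introduction

Let $C$ be the positive-definite covariance matrix of a Gaussian vector indexed by $N:=\{1,\dots,n\}$, and let $1\le t\le s\le n$. The *generalized maximum-entropy sampling problem* is
$$
z(C,s,t):=\max\Big\{\sum_{\ell=1}^t\log\lambda_\ell(C[S,S])\;:\;S\subseteq N,\ |S|=s\Big\},\tag{GMESP}
$$
where $\lambda_\ell$ is the $\ell$-th greatest eigenvalue. The case $t=s$ is the *maximum-entropy sampling problem* (MESP), and the case $t=1$ is sparse principal component analysis. An additive error of $\varepsilon t$ in the objective is a factor of $e^{-\varepsilon}$ in the geometric mean of the $t$ eigenvalues. By an *approximation scheme*, we mean a polynomial-time algorithm with this error for each fixed $\varepsilon>0$.

Unless P = NP, there is no such scheme for general $C$, either for $t=s$ [Çivril and Magdon-Ismail, 2013] or for $t=1$ [Chan, Papailiopoulos and Rubinstein, 2016]. But the main application is the design of monitoring networks, where $C$ describes a random field observed at points of a low-dimensional space. Recently, [Machado, Fampa, Lee and Ponte, 2026] strengthened the generalized factorization bound by splitting off a matrix $\psi I\preceq C$. Their experiments with monitoring data still show substantial gaps when $s-t$ is large. We ask whether, for spatial covariance matrices, the gap per eigenvalue can be made arbitrarily small in polynomial time.

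Call a function $K(x)=\int_{\mathbb R^d}e^{2\pi\mathrm i\,\xi^\top x}g(\xi)\,d\xi$ *of Matérn type* if $g$ is even, continuous and positive, and $|\xi|^{2\nu+d}g(\xi)$ has a finite positive limit as $|\xi|\to\infty$, for some rational $\nu>0$. The Matérn functions themselves, for which $g(\xi)\propto(1+|\xi|^2)^{-\nu-d/2}$, are the standard model of spatial statistics [Stein, 1999]. The functions $e^{-|x|^\alpha}$, with $\alpha\in(0,2)$ rational, are also of Matérn type [Blumenthal and Getoor, 1960].

**Theorem 1** [Approximation scheme for spatial GMESP]. *Fix $d\ge1$, a function $K$ of Matérn type on $\mathbb R^d$, and $\varepsilon>0$. There is a deterministic polynomial-time algorithm with the following property. Its input consists of distinct sites $x_1,\dots,x_n\in\mathbb Q^d$, rationals $\sigma_i>0$ and $\psi_i\ge0$, and integers $1\le t\le s\le n$. For*
$$
C:=\big(\sigma_i\sigma_jK(x_i-x_j)\big)_{i,j\in N}+\operatorname{Diag}(\psi_1,\dots,\psi_n),
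$$
*it returns a feasible solution of GMESP with value at least $z(C,s,t)-\varepsilon t$.*

Adding $\varepsilon t$ to the value returned gives an upper bound with gap at most $\varepsilon t$. A range parameter or a geometric anisotropy can be absorbed in the sites. The result is theoretical, as the degree of the polynomial grows rapidly with $1/\varepsilon$.

**Organization and contributions.**

Our first contribution is a general condition for the existence of a scheme. In place of the single matrix $\psi I\preceq C$, we use several matrices $C_h\preceq C$ of bounded rank-width whose average is close to $C$. Section 2 defines these *covers* and states the general result, Theorem 6.

Our second contribution, in Section 3, is a scheme for matrices of bounded rank-width. It rests on showing that the leading principal components can be localized at a small cost in determinant.

Our third contribution addresses the main difficulty. The usual shifting argument would return the best solution found for any $C_h$. Its analysis fails here, because passing from $C$ to $C_h$ can make a few of the $t$ eigenvalues arbitrarily small, and the objective is logarithmic. In Section 4, we prove that a good solution for some $C_h$ nevertheless becomes a good solution for $C$ after a small fraction of its components is replaced. In Section 5, we find the replacements, with a loss that does not depend on $s/t$. Section 6 combines these steps.

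Section 7 constructs covers for spatial matrices and proves Theorem 1. It also shows that the spectral and augmented factorization bounds give no comparable guarantee, and that a fully polynomial scheme would imply P = NP. Section 8 lists open questions, and Appendix A contains two postponed proofs.

**Literature.**

MESP originates in [Shewry and Wynn, 1987]; see [Fampa and Lee, 2022]. Upper bounds for GMESP are developed in [Lee and Lind, 2020], [Ponte, Fampa and Lee, 2024], [Ponte, Anstreicher, Fampa and Lee, 2026] and [Machado et al., 2026]. The augmentation idea is due to [Li, 2025].

For MESP, the algorithm of [Nikolov, 2015] has additive error at most $s$. Applied with cardinality $t$, it gives error $t\log(s/t)+O(t)$ for GMESP. For related submodular criteria, greedy sensor placement has a constant-factor guarantee [Krause, Singh and Guestrin, 2008]. We know of no earlier scheme for MESP with a Matérn covariance in dimension $d\ge2$.

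MESP is solvable in polynomial time when $C$ or $C^{-1}$ is tridiagonal [Al-Thani and Lee, 2023], and it is NP-hard when the graph of $C$ is a star [Ohsaka, 2024]. For variance-based selection criteria, [Das and Kempe, 2008] and [Mahalanabis and Štefankovič, 2012] give schemes under bounded bandwidth and bounded treewidth, with running times that depend on a condition number. Hierarchical approximations of spatial covariances are well known in numerical work [Katzfuss, 2017; Schäfer, Sullivan and Owhadi, 2021]. Shifting is due to [Hochbaum and Maass, 1985] and [Baker, 1994], and our multiscale use of it follows [Arora, 1998] and [Chan, 1998]. We credit other borrowed tools where they are used.

**Further notation.**

For positive-semidefinite $X$, we let $p_j(X):=\prod_{\ell\le j}\lambda_\ell(X)$, where eigenvalues beyond the order of $X$ are zero. We let $e_j(X)$ be the sum of the principal minors of order $j$, so that
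$$p_j(X)\le e_j(X)\le\binom{\operatorname{rank}X}{j}p_j(X).$$
We treat a matrix with $n$ rows as a list of columns, and its *support* is its set of nonzero rows. We write $f_C(Z):=\det(Z^\top CZ)$, and $f_C(Z,W)$ for the value on the concatenated list. We let $\mathcal Z(s,t)$ be the set of $n\times t$ matrices with support of size at most $s$ and columns of norm at most one. The all-ones vector is $\mathbf e$.

## 2 Augmenting with matrices of bounded width

We first write GMESP as a determinant maximization without orthogonality constraints.

**Lemma 2** [Unit columns]. *Let $C\succeq0$.*

*(i) The maximum of $f_C(Z)$, over all $Z$ with $t$ columns of norm at most one and support in $S$, is $p_t(C[S,S])$. Hence $e^{z(C,s,t)}=\max\{f_C(Z):Z\in\mathcal Z(s,t)\}$.*

*(ii) If $t\le s_1\le s$, then $z(C,s_1,t)\ge z(C,s,t)-\log\big(\binom st/\binom{s_1}t\big)$.*

*Proof.* (i) Interlacing and Hadamard's inequality give $f_C(Z)\le p_t(C[S,S])\det(Z^\top Z)\le p_t(C[S,S])$. The leading eigenvectors attain the bound.

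(ii) Let $S$ be optimal, and let $X\preceq C[S,S]$ be the truncation of $C[S,S]$ to its $t$ leading eigenpairs. For $S'\subseteq S$, we have $p_t(C[S',S'])\ge p_t(X[S',S'])=e_t(X[S',S'])$. The average of the last quantity over $|S'|=s_1$ is $\binom{s_1}t\binom st^{-1}p_t(C[S,S])$. ∎

**Definition 3.** Consider a rooted binary tree with leaf set $N$, and let $N_y$ be the set of leaves below a node $y$. The *width* of a symmetric matrix $B$, for this tree, is $\max_y\operatorname{rank}B[N_y,N\setminus N_y]$.

This is the real analogue of the rank-width of [Oum and Seymour, 2006]. Matrices of bounded width are always supplied with their trees. Deleting edges of the tree partitions the leaves into *parts*, one for each component. Each set $N_y$ splits at most one part. We will often delete edges while visiting the nodes from the leaves upward. The *open set* at $y$ is then the set of leaves below $y$ that are still connected to $y$.

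**Lemma 4** [Properties of width]. *Let $B\succ0$ have width at most $w$.*

*(i) The matrix $B^{-1}$ and the principal submatrices of $B$ (with the other leaves ignored) have width at most $w$.*

*(ii) Delete $m$ edges, and obtain $B'$ by zeroing the entries of $B$ between different parts. Then $B-B'$ has at most $wm$ positive and at most $wm$ negative eigenvalues.*

*(iii) If the component of a part $Y$ meets $c$ deleted edges, then $\operatorname{rank}B[Y,N\setminus Y]\le cw$.*

*Proof.* Part (i) follows from the block-inverse formula. For (ii), delete the edges one at a time. Each deletion subtracts a matrix $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ with $\operatorname{rank}X\le w$. For (iii), group the leaves outside $Y$ according to which of the $c$ edges separates them from $Y$. ∎

**Definition 5.** An *$(\eta,w)$-cover* of $C$ is a list of $H\le w$ rational matrices $C_1,\dots,C_H$, each of width at most $w$ for its own tree, such that
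$$
0\prec C_h\preceq C\quad(h=1,\dots,H),\qquad \frac1H\sum_{h=1}^HC_h\succeq(1-\eta)C .
$$

Positive definiteness is not a restriction. If the $C_h$ are only semidefinite, then the matrices $(1-\eta)C_h+\eta\psi I$, with $\psi:=1/\operatorname{tr}(C^{-1})$, form a $(2\eta,w)$-cover.

**Theorem 6** [Approximation from covers]. *For all $\varepsilon>0$ and $w_0\ge1$, there is an $\eta>0$ such that the following holds for every fixed $w$. Given a rational $C\succ0$, a $(\frac12,w_0)$-cover of $C$, an $(\eta,w)$-cover of $C$, and $1\le t\le s\le n$, a solution of GMESP with value at least $z(C,s,t)-\varepsilon t$ can be found in deterministic polynomial time.*

We prove Theorem 6 in Sections 3–6.

## 3 Matrices of bounded width

In this section, $B\succ0$ has width at most $w$, where $w\ge1$.

### 3.1 Localizing the principal components

A column *crosses* a node $y$ if it has nonzero entries both inside and outside $N_y$. The *congestion* of $Z$ is the greatest number of its columns that cross one node.

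**Lemma 7** [Localization]. *Let $b\ge8w$ be an integer, let $k:=\lfloor 6wt/b\rfloor$, and let $|S|\ge t$. There is a matrix $Z$ with $t$ orthonormal columns, support in $S$ and congestion at most $3b$, such that*
$$
f_B(Z)\ge e^{-k}\binom{t+k}{k}^{-1}p_t(B[S,S]).
$$

*Proof.* We ignore the leaves outside $S$, and we write $B$ for $B[S,S]$. A small generic diagonal perturbation preserves the width and makes the eigenvalues distinct. The admissible $Z$ form a compact set, so we may assume that the eigenvalues are distinct. Let $\theta:=\lambda_{2t}(B)$, which is zero if $|S|<2t$. Let $c(Y)$ be the number of eigenvalues of $B[Y,Y]$ greater than $\theta$.

*1. Cutting the tree.* Visit the nodes upward. If $Y$ is the open set at $y$, define the load of $y$ as $c(Y)$ plus $w$ times the number of deleted edges that meet the current component below $y$. If the load is at least $b$ and $y$ is not the root, delete the edge above $y$.

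Each child contributes at most $b$ to the load. By Lemma 4(ii), joining two open sets adds at most $w$. So every load is at most $2b+w$.

Suppose that $m$ edges are deleted. Lemma 4(ii) gives $\sum_Yc(Y)\le2t+wm$, where the sum is over the parts. Adding the loads gives $mb\le2t+2wm$. Hence $2wm\le k<t$.

*2. A subspace with a local basis.* For each part $Y$, let $X_Y\subseteq\mathbb R^Y$ be the column space of $B[Y,S\setminus Y]$, and let $X:=\bigoplus_YX_Y$. By Lemma 4(iii), $\dim X\le2wm\le k$. The compression of $B$ to $X^\perp$ is block diagonal, so it has an orthonormal eigenbasis in which each vector is supported in one part. Let $E$ be the span of its $t$ leading vectors, or of all of them if there are fewer than $t$.

The eigenvalues of these vectors exceed $\theta$. This is clear if $\theta=0$, and otherwise they are at least $\lambda_{t+k}(B)>\theta$. By interlacing, at most $c(Y)$ of the vectors are supported in $Y$. Thus $U:=X\oplus E$ has an orthonormal basis in which each vector is supported in one part, with at most $2b+2w\le3b$ vectors per part. This basis has congestion at most $3b$, and $t\le\dim U\le t+k$.

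*3. The loss from restricting to $U$.* Let $M_U:=B^{1/2}\Pi_UB^{1/2}$, where $\Pi_U$ is the orthogonal projector onto $U$. The nonzero eigenvalues of $M_U$ are those of the compression of $B$ to $U$. We claim that $p_t(B)\le e^kp_t(M_U)$.

We may assume that $U\ne\mathbb R^S$, so that $\dim E=t$. Let $\sigma$ be the least of the $t$ eigenvalues selected in step 2. Then $\lambda_t(M_U)\ge\sigma$ and $B-M_U\preceq\sigma\Pi$, where $\Pi$ projects onto $B^{1/2}U^\perp$. The space $B^{1/2}E$ is orthogonal to $B^{1/2}U^\perp$, so $\Pi B^{1/2}U=\Pi B^{1/2}X$ has dimension at most $k$. Let $\Pi_0$ project onto this space. Then
$$
B\preceq(M_U+\sigma\Pi_0)+\sigma(\Pi-\Pi_0),
$$
and the two summands have orthogonal ranges. As $\lambda_t(M_U)\ge\sigma$, we get $p_t(B)\le p_t(M_U+\sigma\Pi_0)$. Adding $\sigma\Pi_0$ raises the eigenvalues of $M_U$ by at most $k\sigma$ in total, and the first $t$ of them are at least $\sigma$. The claim follows.

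Finally, in the basis of step 2, the compression of $B$ to $U$ has at most $\binom{t+k}k$ principal minors of order $t$, and their sum is at least $p_t(M_U)$. Let $Z$ consist of the basis vectors of the greatest minor. ∎

### 3.2 Dynamic programming

**Theorem 8** [Scheme for bounded width]. *Fix $w$ and $0<\varepsilon\le1$. Given a rational $B\succ0$ of width at most $w$ and $1\le t\le s\le n$, we can find in polynomial time a rational $Z\in\mathcal Z(s,t)$ with $\log f_B(Z)\ge z(B,s,t)-\varepsilon t$.*

*Proof.* Choose a constant $b$ for which Lemma 7 loses a factor of at most $e^{\varepsilon t/3}$, and apply the lemma to an optimal $S$.

*1. Rounding.* Multiply the resulting matrix by $Q:=\lceil6n/\varepsilon\rceil$. The function $f_B$ is a convex quadratic in each column. So, one column at a time, we can round every nonintegral entry up or down without decreasing $f_B$. Supports do not grow, and the column norms are at most $Q+n$. Dividing by $Q+n$ at the end loses a factor of $(1+n/Q)^{2t}\le e^{\varepsilon t/3}$. It remains to match this integer matrix within a factor of $e^{\varepsilon/3}$.

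*2. Partial solutions.* A partial solution at $y$ is an integer matrix $[Z^c,Z^o]$ with row set $N_y$. It has at most $s$ nonzero rows, at most $t$ columns, and column norms at most $Q+n$. The columns of $Z^c$ are *closed*, and the at most $3b$ columns of $Z^o$ are *open*. The *type* of a partial solution records the number of nonzero rows, the number of closed columns, and the list of squared norms of the open columns. There are polynomially many types. We discard partial solutions whose closed columns are linearly dependent. Then only polynomially many remain at a leaf.

Partial solutions at two siblings are merged as follows. We join some pairs of open columns, pad the other columns with zeros, and declare some of the open columns closed. There are a constant number of ways to do this. A *complete solution* results from choices at all nodes, and it has $t$ columns, all closed, at the root. The matrix of step 1 is a complete solution. In a complete solution, the partial solution at $y$ can be replaced by any other of the same type.

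*3. Signatures.* Let $B_y:=B[N_y,N_y]$ and $\bar B_y:=B[N\setminus N_y,N\setminus N_y]$. Factor $B[N_y,N\setminus N_y]=LR^\top$, where $L$ has $w$ columns. Up to the order of its columns, a complete solution has the form
$$Z=\begin{pmatrix}Z^c&Z^oJ\\0&W\end{pmatrix},\qquad J=[I,0].$$
Put $G:=Z^{c\top}B_yZ^c$, $A:=Z^{c\top}[B_yZ^o,\,L]$ and $\Gamma:=\left(\begin{smallmatrix}J\\R^\top W\end{smallmatrix}\right)$. Taking a Schur complement gives
$$
f_B(Z)=\det G\cdot\det\big(W^\top\bar B_yW+\Gamma^\top\Sigma\,\Gamma\big),\qquad
\Sigma:=\begin{pmatrix}Z^{o\top}B_yZ^o&Z^{o\top}L\\L^\top Z^o&0\end{pmatrix}-A^\top G^{-1}A .
$$
The matrix $\Sigma$ has order at most $3b+w$, so the second factor is a polynomial of degree at most $3b+w$ in its entries. Define the *signature* of the partial solution as $\det G$ times the vector of all monomials of degree at most $3b+w$ in these entries. The signature has constant dimension $D$. When the rest of the solution is fixed, $f_B(Z)$ is a linear function of the signature, and it is nonnegative.

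*4. Pruning.* We use a coreset in the manner of [Agarwal, Har-Peled and Varadarajan, 2004]. At a leaf, generate all partial solutions. At any other node, generate all merges of the partial solutions kept at its children. For each type, choose among the generated signatures a maximum-volume basis of their span. By Cramer's rule, all of them have coordinates in $[-1,1]$ in this basis. Keep one partial solution in each occupied coordinate cell of side $\gamma/D$, where $\gamma:=\varepsilon/(12n)$. The tables have polynomial size.

Suppose that a linear function is nonnegative on the generated signatures, with maximum $M$. Then it varies by at most $\gamma M$ on a cell, so some kept signature has value at least $(1-\gamma)M$. Now start with the matrix of step 1, and visit the nodes upward, replacing each partial solution by the best kept one of its type. The final table contains a solution that retains a fraction of at least $(1-\gamma)^{2n}\ge e^{-\varepsilon/3}$ of the value. ∎

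## 4 Exchanging columns between solutions

In this section, $0\prec\tilde C\preceq C$, and we abbreviate $f:=f_C$ and $\tilde f:=f_{\tilde C}$. We fix an $n\times t$ matrix $O$ of rank $t$, and we assume that
$$
\operatorname{tr}\big((O^\top CO)^{-1}O^\top(C-\tilde C)O\big)\le\eta t,\tag{1}
$$
where $0<\eta\le1/8$. Let $k:=\lfloor2\eta t\rfloor$ and $\Lambda:=\sum_{i\le k}\binom ti$.

Condition (1) gives no positive lower bound on $\tilde f(O)/f(O)$ once $\eta t\ge1$. The next lemma is our substitute. It is a quantitative relative of the multiple exchange property in [Murota, 2018]. Determinantal exchange inequalities are also used in [Anari and Vuong, 2020].

**Lemma 9** [Exchange]. *For every matrix $T$ with $n$ rows, there is a set $R$ of at most $k$ columns of $O$ such that*
$$
\tilde f(T)\,f(O)\le e^{2\eta t}\Lambda^2\,f(T,R)\,\tilde f(O\setminus R).
$$

*Proof.* Represent a column $x$ by $v(x):=(\tilde C^{1/2}x,\,(C-\tilde C)^{1/2}x)\in\mathbb R^{2n}$. Let $v_T$ be the exterior product of the vectors representing the columns of $T$. Then $f(T)=\|v_T\|^2$.

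*1. Reduction to a perturbation of rank $k$.* Choose a basis $x_1,\dots,x_t$ of the range of $O$ in which the form $C$ is the identity and the form $C-\tilde C$ is $\operatorname{Diag}(\mu)$. Then $0\le\mu_i<1$, and $\sum_i\mu_i\le\eta t$ by (1). The vectors $(0,(C-\tilde C)^{1/2}x_i)$ are pairwise orthogonal. Let $\mathcal W$ be the span of those with $\mu_i>1/2$, so that $\dim\mathcal W\le k$. Let $\omega$ be the exterior product of an orthonormal basis of $\mathcal W$.

Define $C'$ by $x^\top C'x:=\operatorname{dist}(v(x),\mathcal W)^2$. Then $C'\succeq\tilde C$ and $f_{C'}(T)=\|v_T\wedge\omega\|^2$. On the range of $O$, the eigenvalues of $C'$ relative to $\tilde C$ are $1$ when $\mu_i>1/2$, and $(1-\mu_i)^{-1}\le e^{2\mu_i}$ otherwise. All of them are at least one, so interlacing gives
$$
\|v_{O\setminus R}\wedge\omega\|^2\le e^{2\eta t}\tilde f(O\setminus R)\quad\text{for every }R.\tag{2}
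$$

*2. The exchange.* Let $V$ be the span of the vectors representing $O$. Splitting each factor of $\omega$ along $V\oplus V^\perp$, we write
$$\omega=\sum_{R\subseteq O,\ |R|\le k}v_R\wedge\gamma_R,$$
with $\gamma_R$ in the exterior algebra of $V^\perp$. The component of $v_{O\setminus R}\wedge\omega$ of degree $t$ in $V$ is $\pm v_O\wedge\gamma_R$. Hence $\|v_{O\setminus R}\wedge\omega\|\ge\|v_O\|\,\|\gamma_R\|$. As $v_T\wedge v_R$ is decomposable, we also have $\|v_T\wedge v_R\wedge\gamma_R\|\le\|v_T\wedge v_R\|\,\|\gamma_R\|$. Therefore
$$
\|v_T\wedge\omega\|\,\|v_O\|\le\sum_{|R|\le k}\|v_T\wedge v_R\|\,\|v_{O\setminus R}\wedge\omega\| .
$$
Take the greatest of the $\Lambda$ terms, square, and use (2) and $\tilde f(T)\le\|v_T\wedge\omega\|^2$. ∎

Lemma 9 does not prescribe $|R|$, so the list $(T,R)$ may not have $t$ columns. The next lemma corrects the count.

**Lemma 10** [Interpolation]. *Let $Z_1$ and $Z_2$ have $t-a$ and $t+b$ columns, where $1\le a,b\le k$, and let $f(Z_1),f(Z_2)>0$. There is a list $Z$ of $t$ columns, which is either contained in $Z_2$ or consists of $Z_1$ and $a$ columns of $Z_2$, such that*
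$$
f(Z)\ge\binom{t+k}k^{-1}f(Z_1)^{b/(a+b)}f(Z_2)^{a/(a+b)} .
$$

*Proof.* Let $G:=Z_2^\top CZ_2$ and $\sigma:=\lambda_t(G)$. As $e_t(G)\ge p_t(G)\ge f(Z_2)\sigma^{-b}$, some $t$ columns of $Z_2$ have value at least $f(Z_2)\sigma^{-b}/\binom{t+k}k$.

Let $G'$ be the Gram matrix of the vectors representing $Z_2$, after those representing $Z_1$ are projected out. Then $\operatorname{rank}(G-G')\le t-a$, so $\lambda_a(G')\ge\sigma$ and $e_a(G')\ge\sigma^a$. Thus $Z_1$ together with some $a$ columns of $Z_2$ has value at least $f(Z_1)\sigma^a/\binom{t+k}k$.

The better of the two values is at least their geometric mean with weights $a/(a+b)$ and $b/(a+b)$, in which $\sigma$ cancels. ∎

**Proposition 11** [Few new columns suffice]. *For $i=0,\dots,k$, let $T_i$ have $t-i$ columns, and suppose that $\tilde f(T_i)\ge e^{-\eta t}\tilde f(O')$ for every set $O'$ of $t-i$ columns of $O$. Then, for some $i$, $i'$ and $j\le2k$, there is a list $Z$ consisting of $t-j$ columns of $T_i$ and $j$ columns taken from $O$ and $T_{i'}$, such that*
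$$
f(Z)\ge e^{-3\eta t}\Lambda^{-2}\binom{t+k}k^{-1}f(O).
$$

*Proof.* Apply Lemma 9 to each $T_i$, obtaining $R_i$, and let $\pi(i):=|R_i|$. Then
$$
\tilde f(T_i)f(O)\le e^{3\eta t}\Lambda^2f(T_i,R_i)\,\tilde f(T_{\pi(i)}).
$$
The map $\pi$ on $\{0,\dots,k\}$ has a cycle. When we multiply the inequalities along the cycle, the positive factors $\tilde f(T_i)$ cancel. So, on the cycle, the average of $\log f(T_i,R_i)$ is at least $\log(e^{-3\eta t}\Lambda^{-2}f(O))$, and the average of the column counts $t-i+\pi(i)$ is $t$.

Among all weighted averages with mean count $t$, the greatest value is attained by one that uses at most two lists. If it uses a list with exactly $t$ columns, we are done. Otherwise, apply Lemma 10 to its two lists. ∎

## 5 Repairing a solution

Proposition 11 leaves us to find $j=O(\eta t)$ columns. We can afford to lose a power of $t/j$ for each of them, but not a power of $s/t$. So we first reduce the dimension to $O(t)$.

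In this section, $C$ is given with a $(\frac12,w_0)$-cover $C_1,\dots,C_H$, where $w_0$ is fixed. We let $u:=\lfloor s/t\rfloor$, so that $s\le2tu$. We let $v(x):=C^{1/2}x$, and we let $v_i$ be the $i$-th column of $C^{1/2}$.

### 5.1 Reducing the dimension

**Lemma 12** [Dimension reduction]. *Let $n\ge2t$. In polynomial time, we can compute*

- *a number $\theta>0$,*
- *a rational $n\times2t$ matrix $Z_0$, with operator norm at most one and support of size at most $2tu$, and*
- *a rational subspace $\mathcal Y_0\subseteq\mathbb R^n$ of dimension at most $10w_0^2t$,*

*with the following properties.*

*(i) $\lambda_t(Z_0^\top CZ_0)\ge\theta/4$.*

*(ii) Let $U\supseteq v(\mathcal Y_0)$ be a subspace, and let $G_2$ be the Gram matrix of the components of the $v_i$ orthogonal to $U$. Then $\lambda_\ell(G_2[R,R])\le36w_0^2\theta t/\ell$ whenever $|R|\le2s$ and $\ell\le t$.*

*Proof.* For $Y\subseteq N$, let $E_{h,Y}:=(C_h^{-1}[Y,Y])^{-1}$. By Lemma 4(i), it has width at most $w_0$. Moreover, $\zeta^\top E_{h,Y}\zeta$ is the minimum of $x^\top C_hx$ over all $x$ that agree with $\zeta$ on $Y$.

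*1. A scan.* Given $h$ and a threshold $\theta$, visit the nodes of the tree of $C_h$ upward. At a node with nonempty open set $Y$, apply Theorem 8 to $E_{h,Y}$, with one column. We obtain a vector $\zeta$ of norm at most one, with at most $u$ nonzeros, whose value $\zeta^\top E_{h,Y}\zeta$ is at least half of the best possible. If this value is at least $\theta$, we *mark* the node and record $\zeta$. We then delete the edges to its children or, at a leaf, the edge above it. The open sets of the marked nodes are disjoint.

No node is marked if $\theta>\operatorname{tr}C$, and every leaf is marked if $\theta\le\lambda_n(C_h)/2$. So repeated halving finds a value $\theta$ such that every scan at $\theta$ marks fewer than $2t$ nodes, while some scan at $\theta/2$ marks at least $2t$.

*2. Proof of (i).* Let $Z_0$ consist of $2t$ vectors recorded in the latter scan, and let $G:=Z_0^\top C_hZ_0$ for the corresponding $h$. The columns of $Z_0$ have disjoint supports, so its operator norm is at most one. Each column vanishes on the open sets of the others. The minimum formula above therefore gives $(G^{-1})_{aa}\le2/\theta$ for all $a$. Thus $\operatorname{tr}G^{-1}\le4t/\theta$, and fewer than $t$ of the $2t$ eigenvalues of $G$ are below $\theta/4$. As $C\succeq C_h$, (i) follows.

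*3. Construction of $\mathcal Y_0$.* For each $h$, consider the parts created by the scan at $\theta$. Each nonempty part is a marked leaf or the open set of an unmarked node. Let $E_h$ be block diagonal, with block $\theta$ for a marked leaf and block $E_{h,Y}$ for any other part $Y$. Then $E_h\succ0$ has width at most $w_0$, and
$$
\lambda_1(E_h[R,R])\le2\theta\quad\text{whenever }|R|\le u.\tag{3}
$$
Fewer than $4t$ edges were deleted. By Lemma 4(ii), the matrices $C_h^{-1}$ and $\bigoplus_YC_h^{-1}[Y,Y]$ differ in rank at most $8w_0t$, and so do their inverses. Allowing for the marked leaves, we get $\operatorname{rank}(C_h-E_h)\le10w_0t$.

Let $\hat C:=\frac2H\sum_hC_h\succeq C$ and $E:=\frac2H\sum_hE_h$. Define $\mathcal Y_0:=\big(E\ker(\hat C-E)\big)^\perp$. Its dimension is $\operatorname{rank}(\hat C-E)\le10w_0^2t$.

Let $q$ be a unit vector orthogonal to $U$. Then $C^{1/2}q\perp\mathcal Y_0$, so $C^{1/2}q=Ey=\hat Cy$ for some $y$. Hence
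$$y^\top Ey=y^\top\hat Cy=q^\top C^{1/2}\hat C^{-1}C^{1/2}q\le1.$$
For all $x$, we get $(q^\top v(x))^2=(x^\top Ey)^2\le x^\top Ex$. This proves that $G_2\preceq E$.

*4. Proof of (ii).* Let $i:=\lfloor(\ell-1)/w_0^2\rfloor$, and recall that $|R|\le4tu$. Visit the tree of $E_h$ upward, and delete the edge above a node whenever its open set contains more than $4tu/(i+1)$ elements of $R$. At most $i$ edges are deleted, and every part contains at most $8tu/(i+1)$ elements of $R$.

The greatest eigenvalue of a positive-semidefinite block matrix is at most the sum of those of its diagonal blocks. So (3) and Lemma 4(ii) give
$$
\lambda_{w_0i+1}(E_h[R,R])\le2\theta\Big\lceil\frac{8t}{i+1}\Big\rceil\le\frac{18\theta t}{i+1}.
$$
We have $Hw_0i+1\le\ell$ and $i+1\ge\ell/w_0^2$. Weyl's inequalities now give $\lambda_\ell(E[R,R])\le36w_0^2\theta t/\ell$. ∎

### 5.2 Finding the new columns

Let $1\le j\le t$, and let $T$ be a rational matrix with at least $t-j$ and at most $t$ columns. For a set $I$ of $t-j$ columns of $T$ and for $R\subseteq N$, let $F(I,R)$ be the maximum of $f_C(I,W)$ over all $W$ with $j$ columns of norm at most one and support in $R$.

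**Proposition 13** [Repair]. *There is a constant $c_0\ge1$, depending only on $w_0$, such that we can find in polynomial time a pair $(I,R)$ with $|R|\le ju$ and*
$$
F(I,R)\ge\Big(\frac j{c_0t}\Big)^{4j}\max\{F(I^*,R^*):|R^*|\le2s\}.
$$

*Proof.* If $n<2t$, let $U:=\mathbb R^n$. Otherwise, let $U:=v(\mathcal Y)$, where $\mathcal Y$ is spanned by $\mathcal Y_0$ and the columns of $Z_0$ and $T$. In both cases, $D:=\dim U\le13w_0^2t$.

Let $\hat v_i$ be the projection of $v_i$ onto $U$. Let $G_1^I$ be the Gram matrix of the $\hat v_i$ after the span of $v(I)$ is projected out, and let $G_2$ be as in Lemma 12. As $v(I)\subseteq U$, Lemma 2(i) gives
$$F(I,R)=f_C(I)\,p_j\big((G_1^I+G_2)[R,R]\big).$$

*1. Discarding $G_2$.* Let $(I^*,R^*)$ attain the maximum, and write $G_1:=G_1^{I^*}$. We claim that some $R'$ with $|R'|\le6tu$ satisfies
$$
F(I^*,R^*)\le(288e\,w_0^2t/j)^j\,f_C(I^*)\,p_j(G_1[R',R']).\tag{4}
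$$
If $n<2t$, then $G_2=0$, and we take $R':=R^*$. Otherwise, let $R'$ be the union of $R^*$ and the support of $Z_0$. A sum $X_1+X_2$ is twice a compression of $X_1\oplus X_2$. So, for some $j_1+j_2=j$,
$$
p_j\big((G_1+G_2)[R^*,R^*]\big)\le2^j\,p_{j_1}(G_1[R^*,R^*])\,p_{j_2}(G_2[R^*,R^*]).
$$
By Lemma 12(ii), the last factor is at most $(36w_0^2\theta t)^{j_2}/j_2!$.

As $v(Z_0)\subseteq U$, the matrices $Z_0^\top CZ_0$ and $Z_0^\top G_1Z_0$ differ in rank at most $t-j$. Lemma 12(i) then gives $\lambda_j(G_1[R',R'])\ge\theta/4$. Hence
$$p_j(G_1[R',R'])\ge p_{j_1}(G_1[R^*,R^*])\,(\theta/4)^{j_2}.$$
Finally, $(144w_0^2t)^{j_2}/j_2!\le(144w_0^2t)^j/j!\le(144e\,w_0^2t/j)^j$, and (4) follows.

*2. A concave surrogate.* Define
$$
P(x):=\sum_{I}f_C(I)\sum_{J\subseteq N,\ |J|=j}\det\big(G_1^I[J,J]\big)\prod_{i\in J}x_i ,
$$
and write $P(R)$ for its value at the characteristic vector of $R$. Thus $P(R)=\sum_If_C(I)\,e_j(G_1^I[R,R])$. By the Cauchy–Binet formula, $P(x)$ is the coefficient of $\alpha^{t-j}\gamma^{n-t}$ in
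$$
\det\Big(\gamma I_n+\alpha\,C^{1/2}TT^\top C^{1/2}+\sum_{i}x_i\hat v_i\hat v_i^\top\Big).
$$
The Gram matrix of the vectors $v(T)$ and $\hat v_i$ is rational, so $P(R)$ can be computed in polynomial time by interpolation. If $P=0$, then the maximum is zero by (4). So we assume that $P\ne0$.

We use three standard facts. A nonzero determinant of a linear combination of positive-semidefinite matrices is a real stable polynomial in the coefficients. Differentiating, or setting a variable to zero, yields a real stable polynomial or zero; see [Wagner, 2011] for both facts. The $j$-th root of a homogeneous real stable polynomial of degree $j$ with nonnegative coefficients is concave on the nonnegative orthant [Gårding, 1959]. Hence $P^{1/j}$ is concave.

*3. Local search.* Our analysis is in the spirit of [Madan, Singh, Tantipongpipat and Xie, 2019]. As $P$ is multiaffine and homogeneous of degree $j$, we have $\sum_{a\in R}P(R-a)=(|R|-j)P(R)$. Consequently, deleting elements greedily from size $r$ to size $r'\ge j$ retains a fraction of at least $\binom{r'}j/\binom rj$ of the value.

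Let $r:=2ju$. If $n\le r$, set $R:=N$. Otherwise, delete greedily from $N$ down to size $r$, and then make single swaps for as long as they increase $P$ by a factor greater than $1+1/r$. The initial value is at least $2^{-n}P(N)$, so there are $O(nr)$ swaps. At termination, for $b\notin R$,
$$
(r+1)P(R)\ge\sum_{a\in R}P(R-a+b)=(r-j)P(R)+(r-j+1)\,\partial_bP(R).
$$
Thus $\partial_bP(R)\le2P(R)/u$. Also, $\sum_{a\in R}\partial_aP(R)=jP(R)$. Concavity and homogeneity give
$$
P(R')\le P(R)\Big(\frac{\sum_{b\in R'}\partial_bP(R)}{jP(R)}\Big)^j\le\Big(\frac{13t}j\Big)^jP(R).
$$
The outer inequality also holds when $R=N$.

*4. Extracting the solution.* Delete greedily from $R$ until $|R|\le ju$. This loses a factor of at most $\binom{2ju}j/\binom{ju}j\le(2e)^j$. In the same way, delete columns of $T$ greedily until $t-j$ remain, and call them $I$. Then $f_C(I)\,e_j(G_1^I[R,R])\ge P(R)/\binom tj$. As $\operatorname{rank}G_1^I\le D$, we obtain
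$$F(I,R)\ge \frac{P(R)}{\binom tj\binom Dj}\ge\Big(\frac{j}{et}\Big)^j\Big(\frac j{eD}\Big)^jP(R).$$
Combine this with step 3, with (4), and with $P(R')\ge f_C(I^*)\,p_j(G_1[R',R'])$. ∎

## 6 The approximation scheme

*Proof of Theorem 6.* Let $\eta\le1/8$, and let $C_1,\dots,C_H$ now denote the $(\eta,w)$-cover. Put
$$k:=\lfloor2\eta t\rfloor\le t/4,\qquad u:=\lfloor s/t\rfloor,\qquad s_1:=\max\{t,\,s-2ku\}.$$

*1. The algorithm.* For each $h$ and each $i=0,\dots,k$, apply Theorem 8 to $C_h$, with accuracy $\eta$ and $t-i$ columns, to obtain a matrix $T_i$.

- If $s_1>t$, use the support bound $s_1$.
- If $s_1=t$, use the support bound $t-i$, and replace the result by the coordinate vectors of its support. By Lemma 2(i), this does not decrease its value.

For each $j=i,\dots,2k$, apply Proposition 13 to $T_i$, using the $(\frac12,w_0)$-cover, to obtain $(I,R)$. For $j=0$, take $I:=T_0$ and $R:=\emptyset$. Let $S$ be the union of $R$ and the support of $I$. If $s_1>t$, then $|S|\le s_1+2ku=s$. If $s_1=t$, then $|S|\le t-j+ju\le s$.

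Pad $S$ to size $s$. By Lemma 2(i), $p_t(C[S,S])\ge F(I,R)$. Return the best of these sets, comparing their objective values to within $\eta t$.

*2. The cost of reserving budget.* By Lemma 2(ii),
$$z(C,s,t)-z(C,s_1,t)\le\log\prod_{a=s_1+1}^s\frac a{a-t}.$$
If $u\le3$, the product has $m\le6k$ factors, and it is at most $(4t)^m/m!$. If $u\ge4$, then $s_1-t\ge s/4$, so the product is at most $(1+4t/s)^{2ks/t}\le e^{8k}$. In both cases, the loss is $O(\eta\log(1/\eta))\,t$.

*3. The guarantee.* Let $O\in\mathcal Z(s_1,t)$ maximize $f_C$. If $s_1=t$, we choose $O$ to consist of coordinate vectors. As $\frac1H\sum_h(C-C_h)\preceq\eta C$, condition (1) holds with $\tilde C:=C_h$ for some $h$. For this $h$, the matrices $T_i$ satisfy the hypothesis of Proposition 11. The $j\le2k$ new columns provided by that proposition have norm at most one, and their joint support has size at most $2s$. So they compete in the maximum in Proposition 13. One of our sets therefore has value at least
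$$
z(C,s_1,t)-3\eta t-2\log\Lambda-\log\binom{t+k}k-4j\log\frac{c_0t}j ,
$$
where the last term is zero if $j=0$. As $k\le2\eta t$ and $j\le4\eta t$, the total loss is $O(\eta\log(c_0/\eta))\,t$, with an absolute implied constant. Because $c_0$ depends only on $w_0$, we can choose $\eta$ to make the loss at most $\varepsilon t$. ∎

We record two consequences that do not involve geometry.

**Corollary 14** [Graphical and factor models] (proof in Appendix). *GMESP has an approximation scheme, for all $s$ and $t$, on each of the following classes of rational positive-definite matrices.*

*(i) The graph of nonzero entries of $C$, or that of $C^{-1}$, has treewidth at most a fixed constant.*

*(ii) The matrix is given as $C=\Phi\Phi^\top$, where $\Phi$ is rational and its bipartite graph of nonzero entries is planar.*

## 7 Spatial covariance matrices

Fix $K$ of Matérn type on $\mathbb R^d$, and let $\mathbf K:=(K(x_i-x_j))_{i,j\in N}$.

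### 7.1 A local factorization

The next lemma uses the decomposition of [Frazier and Jawerth, 1985], with piecewise-polynomial atoms. What matters for us is that the error is relative, however close together the sites are.

**Lemma 15** [Local factorization]. *For each fixed $0<\delta<1$, there are integers $L$ and $L'$, and a polynomial-time algorithm that computes from the sites a rational matrix $\Phi$ with*
$$(1-\delta)\mathbf K\preceq\Phi\Phi^\top\preceq(1+\delta)\mathbf K.$$
*After the sites are multiplied by a fixed integer, the columns of $\Phi$ are indexed by pairs $(j,a)$, with $0\le j\le J$ and $a\in\mathbb Z^d$. Column $(j,a)$ lists the values at the sites of a continuous function that is a polynomial of degree at most $L'$ on the cube $2^{-j}(a+[-L,L]^d)$ and vanishes elsewhere. The number $J$ is polynomial in the input length.*

*Proof.* Let $m:=\nu+d/2$. For $c\in\mathbb R^n$, let $\mu(\xi):=\sum_ic_ie^{2\pi\mathrm i\,\xi^\top x_i}$, so that $c^\top\mathbf Kc=\int|\mu|^2g$. A small uniform relative change in $g$ causes an equally small relative change in $\mathbf K$. So we may assume that $g$ is smooth and equals $g_\infty|\xi|^{-2m}$ outside a ball. After rescaling the sites, the ball has radius $1/16$. Implied constants below may depend on $g$ and $\delta$.

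*1. An exact expansion.* Choose smooth, real, even functions $\chi_0$ and $\chi_1$, supported in $\{|\xi|<1/2\}$ and $\{1/16<|\xi|<1/2\}$, with $\chi_0(\xi)^2+\sum_{j\ge1}\chi_1(2^{-j}\xi)^2=1$. Define real Schwartz functions by $\hat\phi_0:=\chi_0\sqrt g$ and, for $j\ge1$, $\hat\phi_j:=\chi_1\sqrt{g_\infty}\,|\xi|^{-m}$. Only two distinct functions occur, and
$$g(\xi)=\sum_{j\ge0}2^{-2jm}\hat\phi_j(2^{-j}\xi)^2.$$

For a function $\phi$, let $A_{j,a}(\phi):=2^{-j\nu}\sum_ic_i\phi(2^jx_i-a)$. Parseval's identity on the torus gives
$$
\sum_{a\in\mathbb Z^d}A_{j,a}(\phi)^2=2^{-2j\nu}\int_{[0,1]^d}\Big|\sum_{q\in\mathbb Z^d}\hat\phi(\xi+q)\,\mu\big(2^j(\xi+q)\big)\Big|^2d\xi.\tag{5}
$$
For $\phi=\phi_j$, at most one term of the inner sum is nonzero. A change of variables then gives $\sum_{j,a}A_{j,a}(\phi_j)^2=\int|\mu|^2g=c^\top\mathbf Kc$.

*2. Polynomial atoms.* Fix an integer $r>2m$, and let $\gamma>0$. For $L$ large enough, we can approximate $\phi_0$ and $\phi_1$ by functions
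$$\tilde\phi_j(x)=P_j(x)\prod_{\ell=1}^d\max\{0,L^2-x_\ell^2\}^{r+1},$$
with rational polynomials $P_j$, so that the derivatives of order at most $r$ of the error are arbitrarily small in $L^1$. To do this, cut off $\phi_j$ smoothly inside the open cube, divide by the product, and approximate the quotient in $C^r$ by a polynomial. Set $\tilde\phi_j:=\tilde\phi_1$ for $j\ge1$. In this way, we ensure that $\rho_j:=\tilde\phi_j-\phi_j$ satisfies $|\hat\rho_j(\xi)|\le\gamma(1+|\xi|)^{-r}$.

As $r>2m>d$, (5) and the Cauchy–Schwarz inequality give
$$
\sum_{j,a}A_{j,a}(\rho_j)^2\le O(\gamma^2)\int|\mu|^2\sum_{j\ge0}2^{-2jm}(1+2^{-j}|\xi|)^{-r}\le O(\gamma^2)\int|\mu|^2(1+|\xi|)^{-2m}.
$$
The right-hand side is $O(\gamma^2)\,c^\top\mathbf Kc$. By the triangle inequality in $\ell^2$, the columns $(2^{-j\nu}\tilde\phi_j(2^jx_i-a))_{i\in N}$ factor $\mathbf K$ with relative error $O(\gamma)$. This remains true when each $2^{-j\nu}$ is replaced by a rational with relative error $\gamma$. Fix $\gamma$ small enough.

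*3. Truncation.* Let $\Delta$ be the minimum of $1$ and the distances between sites. Let $\beta\ne0$ be a smooth function supported in $\{|x|<1/2\}$. Then $\Delta^{2m}|\hat\beta(\Delta\xi)|^2=O(g(\xi))$, uniformly in $\Delta$. The functions $\beta((x-x_i)/\Delta)$ have disjoint supports, so Plancherel's theorem gives $\lambda_n(\mathbf K)=\Omega(\Delta^{2\nu})$.

Each site lies in $O(1)$ cubes of each level. So the columns with $j>J$ have total squared norm $O(n2^{-2J\nu})$, and we may drop them for some $J=O(\log(2n/\Delta))$. There remain $O(nJ)$ nonzero columns. ∎

### 7.2 Constructing the covers

**Lemma 16** [Shifting]. *Let $\Phi$ be as in Lemma 15, and let $H>d$ be a fixed odd integer. In polynomial time, we can compute matrices $0\preceq B_h\preceq\Phi\Phi^\top$, for $h=1,\dots,H$, such that $\frac1H\sum_hB_h\succeq(1-d/H)\Phi\Phi^\top$. Their widths are bounded in terms of $d$, $L$, $L'$ and $H$.*

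*Proof.* We use the diagonal shifts of [Chan, 1998]. Let $q:=2LH+1$. The *level-$j$ cells* for $h$ are the half-open cubes of the grid that has side $q2^{-j}$ and a vertex at $(hq/H)\mathbf e$. For fixed $h$, these grids are nested. Let $\Phi_h$ consist of the columns $(j,a)$ whose cube lies within one level-$j$ cell for $h$, and let $B_h:=\Phi_h\Phi_h^\top$.

In each coordinate, the level-$j$ hyperplanes for $h$ lie at $q2^{-j}(h2^j/H+\mathbb Z)$. As $H$ is odd, hyperplanes for different $h$ are at least $q2^{-j}/H>2L2^{-j}$ apart. So each column is omitted for at most $d$ values of $h$. This proves the matrix inequalities.

To build the tree for $B_h$, start with the nested nonempty cells. Use arbitrary binary trees to join the level-$0$ cells, the children of each cell, and the sites in each level-$J$ cell. If $N_y$ is a union of level-$0$ cells, then $B_h[N_y,N\setminus N_y]=0$. Otherwise, $N_y$ lies in a level-$j$ cell $Q$, and either $j=J$ or $N_y$ is a union of level-$(j+1)$ cells.

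A column of $\Phi_h$ of level greater than $j$ vanishes on $N_y$ or on its complement, so it does not contribute to $B_h[N_y,N\setminus N_y]$. A column of level at most $j$ is a polynomial of degree at most $L'$ on each cube of the grid $2^{-j}\mathbb Z^d$, and $(q+1)^d$ such cubes cover $Q$. So the rank is at most $(q+1)^d(L'+1)^d$, regardless of the number of levels. ∎

*Proof of Theorem 1.* Choose $\delta$ with $\log\frac{1+\delta}{1-\delta}\le\varepsilon/2$, and let $\Phi$ be given by Lemma 15. Let
$$C':=\operatorname{Diag}(\sigma)\,\Phi\Phi^\top\operatorname{Diag}(\sigma)+\operatorname{Diag}(\psi).$$
Then $(1-\delta)C\preceq C'\preceq(1+\delta)C$. So a solution with error $\varepsilon t/2$ for $C'$ has error at most $\varepsilon t$ for $C$.

Diagonal scaling and diagonal addition do not change widths. Hence Lemma 16 and the remark after Definition 5 provide, for each fixed $\eta>0$, an $(\eta,w(\eta))$-cover of $C'$, where $w(\eta)$ does not depend on the instance. Apply Theorem 6 to $C'$, with accuracy $\varepsilon/2$ and $w_0:=w(1/2)$. ∎

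### 7.3 Comparison with the spectral and augmented factorization bounds

Spatial structure alone does not make these two bounds tight.

**Example 17.** Let $K(0)=1$ and $C=\mathbf K$. Let $t$ be even, and let $s\ge2t$. Take $s$ isolated sites and $t/2$ clusters of $s^2$ sites each. Let the cluster diameters tend to zero and all other distances tend to infinity. Then $C$ tends to the direct sum of $I_s$ and $t/2$ all-ones blocks.

In the limit, a principal submatrix of order $s$ has trace $s$ and at most $t/2$ eigenvalues greater than one. So $z(C,s,t)\le\frac t2\log(2s/t)+o(1)$.

The spectral bound $\log p_t(C)$ tends to $t\log s$. The augmentation parameter $\psi\le\lambda_n(C)$ tends to zero. At the characteristic vector of the isolated sites, the trace formula of [Machado et al., 2026, Sec. 5] shows that the augmented relaxation has objective value $t\log(s/t)+o(1)$. Thus both bounds have gap at least $\frac t2\log\frac s{2t}-o(1)$. ♣

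The spatial instances also remain hard to solve to high accuracy.

**Proposition 18** [No fully polynomial scheme] (proof in Appendix). *Unless P = NP, the running time in Theorem 1 cannot be made polynomial in both the input length and $1/\varepsilon$. This holds even for $d=2$, $K(x)=e^{-|x|}$, $C=\mathbf K$ and $t=s$.*

## 8 Outlook

We have not implemented the scheme. It would be useful to know whether its running time can be reduced to $c(\varepsilon)$ times a fixed polynomial. Our factorization needs a spectral density with polynomial decay, so the squared-exponential covariance remains open. So does the case in which the graph of $C$ is planar but no sparse factor is available.

## Appendix A. Postponed proofs

*Proof of Corollary 14.* For graphs of bounded treewidth, an optimal tree decomposition can be computed in polynomial time [Bodlaender, 1996]. Attach each $i\in N$ as a leaf to a bag containing it, and make the tree binary by duplicating bags. Then each $N_y$ is separated in the graph from $N\setminus N_y$ by a bag $X$.

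(i) Let $B$ be whichever of $C$ and $C^{-1}$ has bounded treewidth. Every nonzero entry of $B[N_y,N\setminus N_y]$ lies in a row or column indexed by $X$, so this block has rank at most $|X|$. Apply Lemma 4(i), Theorem 8 and Lemma 2(i).

(ii) In each component of the bipartite graph, run a breadth-first search from a column. For $h=1,\dots,H$, obtain $\Phi_h$ by deleting the columns at depths $2a$ with $a\equiv h\pmod H$. Then $\Phi_h\Phi_h^\top\preceq C$, and the average of these matrices is $(1-1/H)C$.

Each remaining component lies within $2H$ consecutive layers of a planar graph, so it has treewidth $O(H)$ [Baker, 1994; Bodlaender, 1998]. A path of length two from $N_y$ to its complement has its middle vertex or an end in $X$. So the block $(\Phi_h\Phi_h^\top)[N_y,N\setminus N_y]$ is a sum of one rank-one term for each column in $X$ and a matrix supported on rows and columns indexed by $X$. Its rank is $O(H)$. Apply Theorem 6, with the remark after Definition 5. ∎

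*Proof of Proposition 18.* Consider $n$ points of $\mathbb Z^2$, where two points are adjacent if their distance is at most $\sqrt2$. Deciding whether there is an independent set of size $s$ is NP-complete [Ebadi et al., 2022]. Multiply the points by $\rho:=\lceil\log(4n^2)\rceil$, and let $q:=e^{-\rho}$.

If $S$ is independent, then the off-diagonal entries of $C[S,S]$ are at most $q^2$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\log\det C[S,S]\ge-n^2q^4\ge-q^3/4$. If $S$ contains an edge, then the inequalities of Fischer and Hadamard give $\log\det C[S,S]\le\log(1-q^{2\sqrt2})\le-q^3$.

So, for $\varepsilon\le q^3/(2n)$, the scheme returns an independent set whenever one of size $s$ exists. We can take $1/\varepsilon$ polynomial in $n$. ∎

## References

Agarwal, P.K., Har-Peled, S., Varadarajan, K.R. (2004). Approximating extent measures of points. *J. ACM* 51.

Al-Thani, H., Lee, J. (2023). Tridiagonal maximum-entropy sampling and tridiagonal masks. *Discrete Appl. Math.* 337.

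Anari, N., Vuong, T.-D. (2020). An extension of Plücker relations with applications to subdeterminant maximization. *APPROX/RANDOM*.

Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45.

Baker, B.S. (1994). Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41.

Blumenthal, R.M., Getoor, R.K. (1960). Some theorems on stable processes. *Trans. Amer. Math. Soc.* 95.

Bodlaender, H.L. (1996). A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25.

Bodlaender, H.L. (1998). A partial $k$-arboretum of graphs with bounded treewidth. *Theoret. Comput. Sci.* 209.

Chan, S.O., Papailiopoulos, D., Rubinstein, A. (2016). On the approximability of sparse PCA. *COLT*. arXiv:1507.05950.

Chan, T.M. (1998). Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.* 20.

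Çivril, A., Magdon-Ismail, M. (2013). Exponential inapproximability of selecting a maximum volume sub-matrix. *Algorithmica* 65.

Das, A., Kempe, D. (2008). Algorithms for subset selection in linear regression. *STOC*.

Ebadi, S., et al. (2022). Quantum optimization of maximum independent set using Rydberg atom arrays. *Science* 376, and its supplementary materials.

Fampa, M., Lee, J. (2022). *Maximum-Entropy Sampling: Algorithms and Application*. Springer.

Frazier, M., Jawerth, B. (1985). Decomposition of Besov spaces. *Indiana Univ. Math. J.* 34.

Gårding, L. (1959). An inequality for hyperbolic polynomials. *J. Math. Mech.* 8.

Hochbaum, D.S., Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32.

Katzfuss, M. (2017). A multi-resolution approximation for massive spatial datasets. *J. Amer. Statist. Assoc.* 112.

Krause, A., Singh, A., Guestrin, C. (2008). Near-optimal sensor placements in Gaussian processes. *J. Mach. Learn. Res.* 9.

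Lee, J., Lind, J. (2020). Generalized maximum-entropy sampling. *INFOR* 58.

Li, Y. (2025). The augmented factorization bound for maximum-entropy sampling. *IPCO*. arXiv:2410.10078.

Machado, A.S., Fampa, M., Lee, J., Ponte, G. (2026). Augmenting the generalized factorization bound for GMESP. arXiv:2611.31593.

Madan, V., Singh, M., Tantipongpipat, U., Xie, W. (2019). Combinatorial algorithms for optimal design. *COLT*.

Mahalanabis, S., Štefankovič, D. (2012). Subset selection for Gaussian Markov random fields. arXiv:1209.5991.

Murota, K. (2018). Multiple exchange property for M♮-concave functions and valuated matroids. *Math. Oper. Res.* 43.

Nikolov, A. (2015). Randomized rounding for the largest simplex problem. *STOC*.

Ohsaka, N. (2024). On the parameterized intractability of determinant maximization. *Algorithmica* 86.

Oum, S., Seymour, P. (2006). Approximating clique-width and branch-width. *J. Combin. Theory Ser. B* 96.

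Ponte, G., Anstreicher, K., Fampa, M., Lee, J. (2026). Extended-variable relaxations for the constrained generalized maximum-entropy sampling problem. arXiv:2605.03959.

Ponte, G., Fampa, M., Lee, J. (2024). Convex relaxation for the generalized maximum-entropy sampling problem. arXiv:2404.01390.

Schäfer, F., Sullivan, T.J., Owhadi, H. (2021). Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.* 19.

Shewry, M.C., Wynn, H.P. (1987). Maximum entropy sampling. *J. Appl. Stat.* 14.

Stein, M.L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging*. Springer.

Wagner, D.G. (2011). Multivariate stable polynomials: theory and applications. *Bull. Amer. Math. Soc.* 48.
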